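\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage{mathrsfs,amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\RR}{\mathscr{R}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\gref}{\gamma_{\mathrm{ref}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\title{A short proof of a high order sufficient condition\\ for tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider forced affine connection control systems with unconstrained
controls and external forces affine in the velocity. Barbero-Li\~n\'an and
Sigalotti proved that such a system can track a curve if, at each point of the
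curve, one of certain convex cones built from symmetric products of the control
vector fields fills the tangent space. Their proof applies an averaging theorem
repeatedly. We give a short proof without averaging. The closure of the set of
states reachable inside a tube around the curve is invariant under velocity
jumps in the directions of the cones, and short uncontrolled arcs carry it
along the curve. Only basic facts on differential equations and Brouwer's fixed
point theorem are used. The proof yields piecewise constant controls, though
not an explicit control law.
\end{abstract}

\section{Introduction}

A vehicle with fewer actuators than degrees of freedom cannot follow most
curves in its configuration manifold exactly. It may still be able to stay as
close as desired to each of them, and the tracking problem asks when this is
so. Underwater vehicles are a standard example \cite{CS}.

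The usual tool for this problem is averaging. For forced affine connection
control systems, Bullo and Lewis \cite[Theorem 12.26]{BL} used oscillatory
inputs to obtain a sufficient condition in terms of the control vector fields
and their pairwise symmetric products. Barbero-Li\~n\'an and Sigalotti
\cite{BS10} extended it to products of any order. They introduced convex cones
of vector fields $\K_0\subseteq\K_1\subseteq\cdots$ and proved that, with
unconstrained controls, a smooth curve can be tracked if at each of its points
some $\K_l$ fills the tangent space. Their later paper \cite{BS15} combines
this result with kinematic reduction and refers to \cite{BS10} for its proof.
We know of no other proof.

Here we prove that theorem in its full generality by a more direct argument.
We do not construct approximating trajectories level by level. We study one
closed set $\RR$, the closure of the set of pairs (time, state) that can be
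reached without leaving a given tube around the curve. The vector fields along
which the velocity may jump without leaving $\RR$ form a closed convex cone,
directly from the definition, and one short computation shows that this cone
contains every $\K_l$. Under the hypothesis of the theorem the velocity can
therefore be reset at will on the curve, and it remains to join nearby points
of the curve by uncontrolled arcs.

The ingredients come from earlier work. Enlarging a system by motions that
preserve the closure of its reachable sets is the saturation method of
Jurdjevic and Kupka \cite{JK}, which Agrachev and Sarychev \cite{ASar} carried
over to fluid equations. The maneuver behind Lemma~\ref{Ljump}, a large jump
followed by a short drift and the opposite jump, is standard in small-time
controllability. The closest versions we know are those of Glatt-Holtz, Herzog
and Mattingly \cite[Section 2]{GHM} and of Beauchard and Pozzoli
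\cite[Lemma 2.2, Proposition 2.5]{BP}. Impulses that put a mechanical system on
a chosen geodesic appear, for instance, in \cite{GKS}. These results concern
the endpoints of trajectories, and we do not rely on any of them. What we add
is the observation that, once time and the tube are built into the reachable
set, the same ideas give the tracking theorem with no averaging.

Section~\ref{S2} fixes the setting and states the two classical facts that we
need. Section~\ref{S3} recalls the theorem of \cite{BS10} and the structure of
its original proof. Section~\ref{S4} contains the new proof, a variant and an
example.

\section{Notation and preliminaries}\label{S2}

Throughout, $Q$ is a smooth manifold of dimension $n$, ${\rm d}$ is a distance
inducing its topology, $\mathfrak{X}(Q)$ is the space of smooth vector fields
on $Q$, and $I=[0,t_1]$ with $t_1>0$. We write $v_q$ for an element of $T_qQ$
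and $0_q$ for the zero vector at $q$.

\subsection{Affine connection control systems}

Let $\nabla$ be an affine connection on $Q$. Its \emph{symmetric product} is
$\langle X\colon Z\rangle=\nabla_XZ+\nabla_ZX$. In a chart, the Christoffel
symbols define a bilinear map $\Gamma$, depending smoothly on the point, such
that $\nabla_XZ=DZ\,X+\Gamma(X,Z)$.

\begin{defn}\label{DFACCS}
A \textbf{forced affine connection control system (FACCS)}
$\Sigma=(Q,\nabla,Y,\mathscr{Y},\R^k)$ is an equation
\begin{equation}\label{nabla}
\nabla_{\dot\xi(t)}\dot\xi(t)=Y(t,\dot\xi(t))+\sum_{a=1}^ku_a(t)Y_a(\xi(t)),
\qquad u(t)\in\R^k,
\end{equation}
where $\mathscr{Y}=\{Y_1,\dots,Y_k\}\subset\mathfrak{X}(Q)$, and the force
$Y(t,v_q)\in T_qQ$ is affine in the velocity, smooth in $q$, and measurable and
bounded in $t\in I$. A \textbf{trajectory} is a curve $\xi$ with $\dot\xi$
absolutely continuous that satisfies \eqref{nabla} almost everywhere for some
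bounded measurable control $u$. It is \textbf{uncontrolled} if $u=0$.
\end{defn}

Boundedness in time has its usual meaning for nonautonomous vector fields
\cite{AS}. What we use is that, in coordinates, $Y$ and its first derivatives
with respect to $(q,v)$ are bounded on compact subsets of $TQ$, uniformly in
$t$. We set $Y=0$ for $t\notin I$. In a chart, \eqref{nabla} reads
\begin{equation}\label{chart}
\ddot\xi=-\Gamma(\dot\xi,\dot\xi)+Y(t,\dot\xi)+\sum_{a=1}^ku_aY_a(\xi).
\end{equation}

\subsection{Two classical facts}

For a fixed control, \eqref{nabla} is a first order equation on $TQ$ whose
right-hand side is measurable in time and, uniformly in time, locally bounded
and locally Lipschitz in the state. Hence its Cauchy problem has a unique
maximal solution. Moreover, the value of this solution is a continuous
function, with open domain, of the current time, the initial time and the
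initial state \cite[Section I.5]{Hale}. We refer to this as \emph{continuous
dependence}.

The second fact is Brouwer's theorem: a continuous map from a closed ball of
$\R^n$ to itself has a fixed point \cite[\S 2]{Milnor}.

\section{Tracking problem}\label{S3}

\begin{defn}
A continuous curve $\gref\colon I\to Q$ is \textbf{trackable from}
$v_0\in T_{\gref(0)}Q$ if for every $\eps>0$ there is a trajectory
$\xi\colon I\to Q$ of $\Sigma$ such that $\dot\xi(0)=v_0$ and
\[
{\rm d}(\gref(t),\xi(t))<\eps\qquad\text{for all }t\in I.
\]
A smooth curve is \textbf{trackable} if it is trackable from its own initial
velocity. The system $\Sigma$ is \textbf{trackable} if every continuous curve
is trackable from every velocity at its initial point.
\end{defn}

For $B\subseteq\mathfrak{X}(Q)$ let ${\rm L}(B)=B\cap(-B)$ and
$B(q)=\{X(q)\mid X\in B\}$. Let ${\rm co}\,B$ be the convex hull of $B$, and
$\overline B$ its closure in $\mathfrak{X}(Q)$ for uniform convergence on
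compact sets. The cones of \cite{BS10} are
\begin{equation}\label{setK}
\begin{aligned}
\K_0&=\overline{{\rm span}_{\mathcal{C}^\infty(Q)}\mathscr{Y}},\\
\K_l&=\overline{\K_{l-1}-{\rm co}\{\langle Z\colon Z\rangle\mid
Z\in{\rm L}(\K_{l-1})\}},\qquad l\in\N.
\end{aligned}
\end{equation}

\begin{thm}[{\cite[Theorem 4.4]{BS10}}]\label{TBS}
Let $\Sigma=(Q,\nabla,Y,\mathscr{Y},\R^k)$ be a FACCS. A smooth curve
$\gref\colon I\to Q$ is trackable provided that
\begin{equation}\label{hyp}
\text{for each $t\in I$ there is $l\in\N$ with }\K_l(\gref(t))=T_{\gref(t)}Q.
\end{equation}
If each $q\in Q$ satisfies $\K_l(q)=T_qQ$ for some $l\in\N$, then $\Sigma$ is
trackable.
\end{thm}

The original proof first uses compactness and a partition of unity to write the
force needed along $\gref$ as a nonnegative combination of finitely many
elements of a single $\K_l$. It then descends from $\K_l$ to $\K_0$ through a
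chain of approximating curves. Each step of the descent uses a convergence
lemma for flows to remove the closure in \eqref{setK}. It then uses the
averaging theorem \cite[Theorem 9.32]{BL}, with an orthonormal family of
oscillating inputs, to remove the symmetric products. None of these steps
occurs in the proof below.

\section{A direct proof of the tracking result}\label{S4}

Fix a FACCS $\Sigma$, a continuous curve $\gref\colon I\to Q$, a velocity
$v_0\in T_{\gref(0)}Q$ and $\eps>0$. Put $\gref(t)=\gref(t_1)$ for $t>t_1$, and
consider the tube
\[
\Omega=\{(t,v_q)\in[0,\infty)\times TQ\mid{\rm d}(\gref(t),q)<\eps\}.
\]
It is open in $[0,\infty)\times TQ$ and places no restriction on the velocity.
A trajectory $\xi$ \emph{stays in} $\Omega$ if $(t,\dot\xi(t))\in\Omega$
throughout its domain.

Let $\A$ be the set of all pairs $(t,\dot\xi(t))$, $t\ge0$, where
$\xi\colon[0,t]\to Q$ is a trajectory with piecewise constant control that
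satisfies $\dot\xi(0)=v_0$ and stays in $\Omega$. Let $\RR$ be the closure of
$\A$ in $\Omega$. Our aim is to find a point of $\RR$ with time greater than
$t_1$. Then $\A$ also has such a point, and the corresponding trajectory is
$\eps$-close to $\gref$ on all of $I$.

\begin{lemma}\label{Linv}
Let $\eta\colon[t,t']\to Q$ be a trajectory with constant control that stays in
$\Omega$. If $(t,\dot\eta(t))\in\RR$, then $(t',\dot\eta(t'))\in\RR$.
\end{lemma}

\begin{proof}
We may assume $t<t'$. Take $(\tau_j,v_j)\in\A$ converging to $(t,\dot\eta(t))$,
and let $\eta_j$ be the trajectory with the same control as $\eta$ and with
$\dot\eta_j(\tau_j)=v_j$. By continuous dependence, for large $j$ it is defined
on $[\tau_j,t']$ and stays in $\Omega$, and $\dot\eta_j(t')\to\dot\eta(t')$.
Appending $\eta_j$ to a trajectory that reaches $(\tau_j,v_j)$ shows that
$(t',\dot\eta_j(t'))\in\A$.
\end{proof}

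The vector fields along which the velocity may jump form the set
\[
\CC=\{X\in\mathfrak{X}(Q)\mid(t,v_q+sX(q))\in\RR\text{ for all }
(t,v_q)\in\RR,\ s\ge0\}.
\]
It is a convex cone, since jumps can be performed one after another. It is
closed under pointwise convergence, since jumps preserve $\Omega$ and $\RR$ is
closed in $\Omega$.

\begin{lemma}\label{Ljump}
Let $Z\in{\rm L}(\CC)$, $c\in\R^k$ and $X=\sum_ac_aY_a-\nabla_ZZ$. If
$(t,v_q)\in\RR$, then $(t,v_q+X(q))\in\RR$.
\end{lemma}

\begin{proof}
Work in a chart, take a closed ball $B$ centered at $q$, and let
$M=\max_B|X|$. For $s\ge1$, let $\xi$ be the trajectory with constant control
$s^2c$ and $\dot\xi(t)=v_q+sZ(q)$. Put $w=\dot\xi-sZ(\xi)$, so that $w(t)=v_q$.
By \eqref{chart},
\[
\dot w=-\Gamma(\dot\xi,\dot\xi)-s\,DZ\,\dot\xi+Y(\cdot,\dot\xi)
+s^2\sum_ac_aY_a(\xi).
\]
Substitute $\dot\xi=w+sZ(\xi)$. As $Y$ is affine in the velocity, the result is
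a quadratic polynomial in $s$, and the coefficient of $s^2$ is
$-\Gamma(Z,Z)-DZ\,Z+\sum_ac_aY_a=X$. Thus
\[
\dot\xi=O(s),\qquad\dot w=s^2X(\xi)+O(s),
\]
uniformly on the compact set where $\xi\in B$ and $|w-v_q|\le M+1$. Up to time
$t_s=t+s^{-2}$, and while $(\xi,w)$ is in this set, integration gives
$|\xi-q|=O(1/s)$ and $|w-v_q|\le M+O(1/s)$. So for large $s$ the boundary of
the set is not reached, $\xi$ is defined on $[t,t_s]$ and stays in $\Omega$,
and
\[
\xi(t_s)\to q,\qquad w(t_s)\to v_q+X(q)\qquad\text{as }s\to\infty.
\]
Now $(t,\dot\xi(t))\in\RR$ because $Z\in\CC$. Hence $(t_s,\dot\xi(t_s))\in\RR$
by Lemma~\ref{Linv}, and then $(t_s,w(t_s))\in\RR$ because $-Z\in\CC$. Let
$s\to\infty$.
\end{proof}

\begin{prop}\label{PK}
$\K_l\subseteq\CC$ for every $l\ge0$.
\end{prop}

\begin{proof}
Let $(t,v_q)\in\RR$ and $s\ge0$. Given $f_1,\dots,f_k\in\mathcal{C}^\infty(Q)$,
Lemma~\ref{Ljump} with $Z=0$ and $c_a=sf_a(q)$ shows that
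$\sum_af_aY_a\in\CC$. Given $Z\in{\rm L}(\CC)$, the same lemma applied to
$\sqrt{2s}\,Z$ and $c=0$ shows that $-\langle Z\colon Z\rangle\in\CC$. Since
$\CC$ is a closed convex cone, the claim follows from \eqref{setK} by induction
on $l$.
\end{proof}

Jumps leave time unchanged. To advance in time we use uncontrolled arcs.

\begin{lemma}\label{Larc}
For every $t\ge0$ there is $\delta>0$ such that, if $0<h<\delta$, some
uncontrolled trajectory $\eta\colon[t,t+h]\to Q$ joins $\gref(t)$ to
$\gref(t+h)$ and stays in $\Omega$.
\end{lemma}

\begin{proof}
Take a chart centered at $\gref(t)$ that contains the closed unit ball. By
\eqref{chart} there is $C\ge1$ such that uncontrolled trajectories satisfy
$|\ddot\eta|\le C(1+|\dot\eta|^2)$ in that ball. Choose $0<r\le1/(10C)$ so
small that ${\rm d}(\gref(\tau),q)<\eps$ whenever $\tau\in[t,t+r]$ and
$|q|\le2r$. Choose $0<\delta\le r$ such that $|\gref(t+h)|\le r/2$ for
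$0<h<\delta$, and fix such an $h$.

For $|p|\le r$, let $\eta_p$ be the uncontrolled trajectory with $\eta_p(t)=0$
and $\dot\eta_p(t)=p/h$. Up to time $t+h$, and while $|\dot\eta_p|\le2r/h$, we
have $|\eta_p|\le2r$ and
\[
|\ddot\eta_p|\le\frac{5Cr^2}{h^2}\le\frac{r}{2h^2},\qquad\text{hence}\qquad
\Big|\dot\eta_p-\frac ph\Big|\le\frac r{2h}.
\]
So the speed never reaches $2r/h$. Therefore $\eta_p$ is defined on $[t,t+h]$,
stays in $\Omega$, and satisfies $|\eta_p(t+h)-p|\le r/2$. The continuous map
$p\mapsto p-\eta_p(t+h)+\gref(t+h)$ thus sends the ball $|p|\le r$ to itself.
By Brouwer's theorem it has a fixed point $p$, and then
$\eta_p(t+h)=\gref(t+h)$.
\end{proof}

The next statement contains both assertions of Theorem~\ref{TBS}.

\begin{thm}\label{Tmain}
Let $\Sigma=(Q,\nabla,Y,\mathscr{Y},\R^k)$ be a FACCS and let
$\gref\colon I\to Q$ be a continuous curve satisfying \eqref{hyp}. Then $\gref$
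is trackable from every $v_0\in T_{\gref(0)}Q$, and the controls can be taken
piecewise constant.
\end{thm}

\begin{proof}
Fix $v_0$ and $\eps$, and define $\RR$ and $\CC$ as above. By \eqref{hyp} and
Proposition~\ref{PK}, $\CC(\gref(t))=T_{\gref(t)}Q$ for all $t\ge0$. Hence
$\RR$ contains the whole fiber $\{t\}\times T_{\gref(t)}Q$ as soon as it meets
it. Let $J$ be the set of times $t\ge0$ at which this happens.

We have $0\in J$, because $(0,v_0)\in\A$. The set $J$ is closed, being the
preimage of $\RR$ under the continuous map
$t\mapsto(t,0_{\gref(t)})\in\Omega$. If $t\in J$, then the arcs of
Lemma~\ref{Larc} start in $\RR$, so they end in $\RR$ by Lemma~\ref{Linv}, and
$[t,t+\delta)\subseteq J$. These three properties give $J=[0,\infty)$. Thus
$\RR$, and with it $\A$, has a point with time greater than $t_1$.
\end{proof}

\begin{remark}
Corollaries 4.5 and 4.7 of \cite{BS10} are deduced there from
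Theorem~\ref{TBS} by inclusions between families of vector fields. They
therefore also hold with piecewise constant controls.
\end{remark}

As noted in \cite[Proposition 3.5]{BS15}, the original proof also applies when
the cones do not fill the tangent space but generate the force needed along
$\gref$. This variant is not needed for Theorem~\ref{Tmain}. We show that it
follows from Lemma~\ref{Linv} and Proposition~\ref{PK} as well.

\begin{prop}\label{Pvar}
Let $\Sigma=(Q,\nabla,Y,\mathscr{Y},\R^k)$ be a FACCS. Suppose that a smooth
curve $\gamma\colon I\to Q$ satisfies, almost everywhere,
\[
\nabla_{\dot\gamma(t)}\dot\gamma(t)=Y(t,\dot\gamma(t))
+\sum_{a=1}^N\lambda_a(t)Z_a(\gamma(t)),
\]
where $Z_1,\dots,Z_N\in\K_l$ for some $l$, and the functions $\lambda_a$ are
nonnegative, bounded and measurable. Then $\gamma$ is trackable with piecewise
constant controls.
\end{prop}

\begin{proof}
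Fix $\eps>0$ and define $\RR$ with $\gref=\gamma$ and $v_0=\dot\gamma(0)$. For
$m\in\R^N$ consider the diffeomorphism $P_m(v_q)=v_q+\sum_am_aZ_a(q)$ of $TQ$.
Let $F(t,m,\cdot)$ be the pullback by $P_m$ of the vector field on $TQ$ given
by \eqref{nabla} with $u=0$. It is locally Lipschitz in $m$ and in the state,
uniformly in $t$. Put $\mu_a(t)=\int_0^t\lambda_a$. By the chain rule,
$w(t)=P_{-\mu(t)}(\dot\gamma(t))$ solves
\[
\dot w=F(t,\mu(t),w),\qquad w(0)=v_0.
\]
Replace $\mu$ by the step function $\mu^j(t)=\mu(\lfloor jt\rfloor/j)$, which
tends to $\mu$ uniformly. By Gronwall's inequality, for large $j$ the new
solution $w^j$ exists on $I$ and $(t,w^j(t))\in\Omega$ for all $t\in I$.

The curve $t\mapsto(t,P_{\mu^j(t)}(w^j(t)))$ starts at $(0,v_0)$. It consists
of uncontrolled arcs in $\Omega$ separated by finitely many jumps along
nonnegative combinations of the $Z_a$. By Lemma~\ref{Linv} and
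Proposition~\ref{PK} it lies in $\RR$. So $\RR$ has a point with time $t_1$,
and one more short uncontrolled arc gives a point with a later time.
\end{proof}

\subsection{Example}

The maneuver of Lemma~\ref{Ljump} can be followed by hand in $Q=\R^3$ with the
flat connection, $Y=0$ and
\[
Y_1=(1,0,x_1),\qquad Y_2=(0,1,-x_2).
\]
Here $\nabla_{Y_1}Y_1=(0,0,1)=-\nabla_{Y_2}Y_2$. Hence $\K_1(q)=T_qQ$ at every
point, and the system is trackable.

Start at rest at the origin and let the velocity jump by $sY_1(0)=(s,0,0)$.
After a time $s^{-2}$ of uncontrolled motion the position is $(1/s,0,0)$, where
$sY_1=(s,0,1)$. The opposite jump leaves the velocity $(0,0,-1)$, which is
$-\nabla_{Y_1}Y_1$. The same maneuver with $Y_2$ gives $(0,0,1)$. In both cases
the elapsed time and the displacement tend to zero as $s\to\infty$.

\section{Conclusions}

The tracking theorem of \cite{BS10} follows from the invariance of one closed
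set under velocity jumps and uncontrolled motion. The sums, convex hulls and
closures in the definition of $\K_l$ need no estimates, because the admissible
jumps already form a closed convex cone. The control vector fields and the
symmetric products are handled by the same computation.

The argument proves existence only. It gives no bound on the size of the
controls or on the number of switchings, and it does not replace the explicit
one-parameter control laws constructed, under stronger hypotheses, in
\cite[Section 5]{BS10}.

\end{document}
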